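# How Smooth Is Pointwise Smoothness? Tight Bounds in Three or More Dimensions and a Better Bound in the Plane

Claude

*Autonomous unpublished manuscript*

Fang, Chang & Lauw (2014) prove that their label coupling model makes the label distribution of a point $\alpha$-statistically indistinguishable from the *average* distribution of its close points. We determine how far this can be strengthened to a comparison between *two* random close points. On Gaussian graphs in $\mathbb R^d$ with $d\ge3$, $K\ge2$ classes and $\alpha\le1/2$, the worst-case expected total variation distance is

$$\Theta\Big(\min\Big\{1,\ \sqrt{\alpha\log K},\ \sqrt{\alpha d\log(1/\alpha)}\Big\}\Big).$$

For $d\le2$ it lies between $\Omega(\sqrt\alpha)$ and $O(\sqrt\alpha\log\log(8/\alpha))$, however many classes there are.

The paper has three parts: 1) *Main Results:* the setting and the bounds; 2) *Technical Proofs:* the constructions, followed by the upper bounds; 3) *Additional Discussion:* earlier work and the remaining gap.

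## 1 Main Results

We call the supplementary material of Fang et al. (2014) *the source*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_1$ norm. Inequalities, maxima and positive parts of vectors are coordinatewise. All constants, including those implied by $O$, $\lesssim$ and $\asymp$, are absolute.

### 1.1 Smoothness and Disagreement

Let $\mathcal X=\{x_i\}\subset\mathbb R^d$ be a finite set of at least two points. After rescaling the bandwidth, the source's model for a pair $(X,X')$ of close points is

$$W_{ij}=\begin{cases}e^{-|x_i-x_j|^2}&i\ne j\\0&i=j,\end{cases}\qquad p(X=x_i,X'=x_j)=\frac{W_{ij}}{Z},\tag{1}$$

where $Z_i=\sum_jW_{ij}$ and $Z=\sum_iZ_i$. A *field* $F$ assigns a label distribution $F_i=p(Y|X=x_i)$ to each point. The label distribution of an unspecified point close to $x_i$ is $\bar F_i=\sum_jW_{ij}F_j/Z_i$.

DEFINITION 1 (SMOOTHNESS AND DISAGREEMENT): Let

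$$\delta_i=\tfrac12\|F_i-\bar F_i\|,\qquad \Delta(F)=\tfrac12\,\mathbb E\|F_X-F_{X'}\|.\tag{2}$$

The field is *$\alpha$-smooth* if every $\delta_i\le\alpha$, and *$\alpha$-smooth on average* if $\mathbb E\,\delta_X\le\alpha$. We call $\Delta(F)$ its *disagreement*. ■

Proposition 2 of the source gives $\delta_i\le\alpha$ whenever, for some distribution $D_i$,

$$F_i=(1-\alpha)\bar F_i+\alpha D_i.\tag{3}$$

For learning, one fixes $F$ on a labeled set $\mathcal L$ and imposes Eq. 3 elsewhere, with $D_i$ concentrated on an extra "unknown" class. We call the unique solution the *propagated field*. It solves the source's discriminative constraints, and $\pi_{yi}\propto Z_iF_i(y)$ solves its generative constraints. It is $(\alpha+p(X\in\mathcal L))$-smooth on average.

### 1.2 Bounds on Disagreement

Throughout, $0<\alpha\le1/2$, $K\ge2$, and

$$M\triangleq\min\{1/\alpha,\ \log K,\ d\log(1/\alpha)\}.\tag{4}$$

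PROPOSITION 1 (LOWER BOUND): Let $d\ge3$. For each of the following two kinds of field, some $\mathcal X\subset\mathbb R^d$ carries one with $\Delta(F)\gtrsim\sqrt{\alpha M}$.

(a) A field with at most $K$ classes that satisfies Eq. 3 at every point, with $D_i$ depending on $i$.

(b) A propagated field with at most $K$ classes besides "unknown", one labeled point per class, and $p(X\in\mathcal L)\le\alpha$.

For $d\le2$, both kinds exist with $\Delta(F)\gtrsim\sqrt\alpha$. ■

PROPOSITION 2 (UPPER BOUND): In every dimension, a field with $K$ classes that is $\alpha$-smooth on average satisfies $\mathbb E\|F_X-F_{X'}\|^2\lesssim\alpha M$. Hence $\Delta(F)\lesssim\sqrt{\alpha M}$. ■

PROPOSITION 3 (THE PLANE): If $d\le2$, a field with any number of classes that is $\alpha$-smooth on average satisfies $\mathbb E\|F_X-F_{X'}\|^2\lesssim\alpha\,(\log\log(8/\alpha))^2$. ■

The upper bounds assume nothing about the number, density or diameter of the points.

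With two classes, the source's $\alpha$ therefore becomes $\Theta(\sqrt\alpha)$ in every dimension. With many classes the guarantee can disappear. The disagreement can stay bounded away from zero as $\alpha\to0$ precisely when $\log K=\Omega(1/\alpha)$ and $d=\Omega(1/(\alpha\log(1/\alpha)))$. Finally, when $K$ is unrestricted, three is the smallest dimension in which the factor $\sqrt{\log(1/\alpha)}$ is necessary.

## 2 Technical Proofs

### 2.1 Layouts of High-Girth Graphs

DEFINITION 2 (LAYOUT): The *contact graph* of a point set with all distances at least 1 joins the pairs at distance exactly 1. The set is an *$\ell$-layout* of a graph $G$ if its contact graph arises from $G$ as follows. Each edge $e$ is replaced by a path, called a *wire*, of length $\ell_e\in[2\ell,22\ell]$, and a pendant point is attached to each vertex of $G$. ■

A single edge has an $\ell$-layout on the line, namely $\{-1,0,\ldots,2\ell+1\}$.

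PROPOSITION 4 (LAYOUTS): Let $\ell\ge2$ be an integer.

(a) Every 3-regular graph with $n\le\ell$ vertices has an $\ell$-layout in $\mathbb R^3$.

(b) There are constants $b_0,c_0>0$ with the following property. For every integer $b\ge b_0$, some graph with at most $(b\ell)^{2b}$ vertices, minimum degree at least 3 and girth above $c_0b\log(b\ell)$ has an $\ell$-layout in $\mathbb R^{b+1}$. ■

PROOF: (a) For $v=0,\ldots,n-1$, take the five points $(6v+t,0,0)$, $0\le t\le4$. The middle one represents $v$, and its pendant is $(6v+2,0,-1)$. Assign the three edges at $v$ to the ports $6v$, $6v+2$ and $6v+4$.

Number the edges $e=1,\ldots,3n/2$. If $e$ has ports $a,a'$, put $h=\ell+2e$ and add the lattice path with corners

$$(a,0,0),\ (a,0,h),\ (a,2,h),\ (a',2,h),\ (a',0,h),\ (a',0,0).$$

Distinct ports differ by at least 2, as do distinct heights, so there are no unintended contacts. Each wire has length between $2\ell$ and $2\ell+12n+8\le22\ell$.

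(b) Below, $o(\cdot)$ refers to $b\to\infty$, uniformly in $\ell$. Let $\rho=1.995\,\ell$, and let $\xi\sim\mathcal N(0,\rho^2I/b)$ in $\mathbb R^b$ have density $\varphi$. Put

$$\mu=\rho^{b/2}\varphi(0)=\big(b/(2\pi\rho)\big)^{b/2},\qquad N=(b\ell)^{2b}.$$

Draw $N$ independent uniform points in a cube of volume $N/\mu$. Join each pair $u,v$ independently with probability $8\varphi(u-v)/\mu\le8\rho^{-b/2}\le1$. The side of the cube is $(b\ell)^2\sqrt{2\pi\rho/b}$, whereas $\mathbb E\|\xi\|\le\sqrt b\rho$. Boundary effects are thus negligible, and the expected number of edges is $(4-o(1))N$.

For a fixed tree with $t$ edges, the event that it is present gives its edge vectors a joint density at most $(8/N)^t$ times that of independent copies of $\xi$. We use this to show that four kinds of defect each have expected number $o(N)$.

*Wrong lengths and small angles.* These are the edges with length outside $[1.99\ell,2\ell]$, and the adjacent pairs of edges making an angle below $80^\circ$. Both counts are $o(N)$ by the law of large numbers.

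*Short cycles.* The expected number of $k$-cycles is at most

$$N8^k\varphi^{*k}(0)/\mu=N8^k(\rho k)^{-b/2}.$$

Let $g=b\log(b\rho)/(8\log8)$, so that $g\ge\sqrt b$ for large $b$. The inequality $k\log8\le(b/4)\log(\rho k)$ holds at $k=1$ and $k=g$, hence between them by concavity. The cycles of length at most $g$ therefore contribute at most $N\sum_{k\ge3}(\rho k)^{-b/4}=o(N)$.

*Collisions.* For each edge of permitted length, choose an apex at distance $\ell$ from both ends, by a measurable translation-invariant rule. Its wire consists of $2\ell+1$ points at unit spacing on the two legs. Two vertex-disjoint edges collide if their wires contain points within distance 1.

Given the first edge and the vector of the second, a collision confines the position of the second to $(2\ell+1)^2$ unit balls. Each ball has volume at most $(2\pi e/b)^{b/2}$. As $\rho\ge3.99>e$, the expected number of collisions is at most $64N(2\ell+1)^2(e/\rho)^{b/2}=o(N)$.

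Delete one edge from each defect. For some outcome more than $2N$ edges remain, so repeatedly deleting vertices of degree at most 2 leaves a nonempty graph. Its girth exceeds $g$.

Seen from either end, a wire stays within an angle $\arccos(0.995)<6^\circ$ of its edge. Nonconsecutive points of one wire are thus more than 1 apart. Points on two adjacent wires, other than the common vertex, are at distance at least 1 from that vertex and subtend more than $68^\circ$ there. They too are more than 1 apart. Finally, put the pendant of $v$ at $(v,-1)\in\mathbb R^{b+1}$. ■

### 2.2 Lower Bound Analysis

PROPOSITION 5 (DISAGREEMENT ON A LAYOUT): Let $R\ge0$ be an integer. Suppose that either $G$ has minimum degree at least 3 and girth above $2R+1$, or $G$ is a single edge and $R=0$. Suppose also that $G$ has an $\ell$-layout in $\mathbb R^d$ with $(R+1)\alpha\ell^2\ge100$. Then fields of both kinds in Proposition 1 exist, with one class per vertex of $G$ and $\Delta(F)\ge1/(700\ell)$. ■

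PROOF: Dilate the layout by $t$. As $t\to\infty$, the matrix $e^{t^2}W$ tends to the adjacency matrix of the contact graph.

For kind (a), discard the pendants. Let $D_i$ be concentrated on a vertex of $G$ nearest to $i$ along the wires.

For kind (b), label the pendant of $v$ with class $v$. Move it along its edge so that the squared length becomes $t^2-\log w_v$, where $w_v=\alpha\sum_{e\ni v}\ell_e$. This is a displacement of $o(1)$, and it changes the limiting weight of that edge to $w_v$. In the limit, $p(X\in\mathcal L)=\alpha/(1+2\alpha)<\alpha$.

Both fields are unchanged by scaling $W$ and depend continuously on it. It suffices to prove $\Delta(F)>1/(700\ell)$ for the limiting weights.

Consider the random walk that stops with probability $\alpha$ before each step. In (a), $F_i$ is the expectation of $D$ at the stopping point. In (b), $F_i(y)$ is the probability of reaching the pendant of $y$ before stopping or reaching another pendant.

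*Distant classes have little mass.* Let $r$ be the distance along the wires from a vertex $v$. Up to distance $\ell$, the process $1+\alpha r^2$, set to zero upon stopping or absorption, is a supermartingale. Indeed, a step increases its mean by at most $\alpha$, and $(1-\alpha)(a+\alpha)\le a$ for $a\ge1$. A run from $v$ to distance $\ell$ thus succeeds with probability at most $(1+\alpha\ell^2)^{-1}$.

To end in a class $y$ with $\operatorname{dist}_G(v,y)>R$, the walk must complete such a run after first reaching each of the $G$-distances $0,\ldots,R$. The total mass of these classes in $F_v$ is at most $(1+\alpha\ell^2)^{-R-1}\le0.01$.

*Known classes have mass at least $1/4$.* This needs proof only in (b). Let $s$ be the minimum of that mass over the vertices of $G$, attained at $v$. The unstopped walk that enters wire $e$ from $v$ takes $\ell_e$ steps in expectation, including the first, to reach either end. It survives these steps with probability at least $1-\alpha\ell_e$. Therefore

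$$s(\deg v+w_v)\ge(1-\alpha)w_v+s\sum_{e\ni v}(1-\alpha\ell_e)=(1-\alpha)w_v+s(\deg v-w_v),$$

which gives $s\ge(1-\alpha)/2\ge1/4$.

Now let $F'_v$ be the restriction of $F_v$ to the known classes within $G$-distance $R$ of $v$. If $G$ has $n_E$ edges, then

$$\sum_{uv\in G}\|F_u-F_v\|\overset{1}{\ge}\sum_{uv\in G}\|F'_u-F'_v\|-0.02n_E\overset{2}{\ge}\frac13\sum_v\deg v\,\|F'_v\|-0.02n_E\overset{3}{\ge}0.14n_E.\tag{5}$$

Step 1 discards the distant classes. For step 2, fix $y$ and a level set $S=\{v:F'_v(y)>a\}$ with $a\ge0$. It lies in a ball of radius $R$, so it induces a forest. At least $\sum_{v\in S}(\deg v-2)\ge\frac13\sum_{v\in S}\deg v$ edges leave it. The last bound also holds when $G$ is a single edge and $R=0$. Integrate over $a$ and sum over $y$. Step 3 uses $\|F'_v\|\ge0.24$.

Apply the triangle inequality along each wire. The total edge weight is at most $(1+2\alpha)22\ell n_E\le44\ell n_E$, so $\Delta(F)\ge0.07/(44\ell)>1/(700\ell)$. ■

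PROOF OF PROPOSITION 1: Let $d\ge3$. For a small constant $c_1>0$, take

$$R=\lfloor c_1M\rfloor,\qquad\ell=\big\lceil10/\sqrt{\alpha(R+1)}\big\rceil.$$

Since $\alpha(R+1)\le1$, we have $10\le\ell\le11/\sqrt{\alpha(R+1)}$, and so $1/\ell\gtrsim\sqrt{\alpha M}$. It remains to find a graph for Proposition 5 with at most $K$ vertices.

If $R=0$, use a single edge. Otherwise $\alpha\le1/M\le c_1$ and $R+1\le M$. Put $b=\lfloor M/(4\log(1/\alpha))\rfloor$.

Suppose $b\ge b_0$. We use Proposition 4(b), noting that $b+1\le d$. Both $b$ and $\ell$ are at most $1/\alpha$, so $(b\ell)^{2b}\le e^M\le K$. Moreover,

$$b\ell^2\ge\frac{M}{8\log(1/\alpha)}\cdot\frac{100}{\alpha M}\ge\alpha^{-1/2}.$$

Hence $\log(b\ell)\ge\frac14\log(1/\alpha)$, and the girth exceeds $c_0M/32\ge2R+1$.

Suppose $b<b_0$, so that $M=O(\log(1/\alpha))$. There is a 3-regular graph of girth at least $2R+2$ with $n\le e^{O(R)}$ vertices (Erdős & Sachs, 1963). For small $c_1$, we get $n\le\min\{K,\alpha^{-1/3}\}$. Since $R+1\le n$, we have $\ell\ge(\alpha n)^{-1/2}\ge n$, and Proposition 4(a) applies.

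For $d\le2$, use a single edge with $R=0$ and $\ell=\lceil10/\sqrt\alpha\rceil$. ■

### 2.3 Entropy of Stopped Walks

From now on, $F$ is $\alpha$-smooth on average. For a set $E$ of unordered pairs, write $\mathcal E_E(u)=\sum_{ij\in E}W_{ij}\|u_i-u_j\|^2$.

Fix a set $E_0$ that omits pairs of total weight $O(\alpha Z)$, and define

$$k_i=(\alpha+\delta_i)Z_i+\sum_{j:ij\notin E_0}W_{ij},\qquad T_i=(1+\alpha+\delta_i)Z_i,\qquad\eta=\sum_ik_i\asymp\alpha Z.$$

For $E\subseteq E_0$, let

$$(A_Eu)_i=T_iu_i-\sum_{j:ij\in E}W_{ij}u_j,\qquad Q^E=A_E^{-1}\operatorname{diag}(k).\tag{6}$$

The matrix $A_E$ is symmetric and positive definite, with nonnegative inverse. Consider the walk that moves along $ij\in E_0$ with probability $W_{ij}/T_i$ and stops with probability $k_i/T_i$. The row $Q_i^E$ is the law of its stopping point, restricted to the event that it uses only $E$.

We write $A,Q$ when $E=E_0$, so that $A\mathbf1=k$ and $\|Q_i\|=1$. For $E'\subseteq E$, the difference $u=Q^E-Q^{E'}$ is nonnegative and satisfies

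$$A_Eu=(A_{E'}-A_E)Q^{E'}\ge0,\qquad A_{E'}u=(A_{E'}-A_E)Q^E.\tag{7}$$

Here $A_{E'}-A_E$ is the weight matrix of $E\setminus E'$.

The field is controlled by $Q$. Indeed,

$$(AF)_i=k_iF_i+Z_i(F_i-\bar F_i)-\sum_{j:ij\notin E_0}W_{ij}(F_i-F_j)$$

has norm at most $3k_i$. Thus $F=Q\Theta$ for a signed matrix with rows $\|\Theta_i\|\le3$, and

$$\mathbb E\|F_X-F_{X'}\|^2\lesssim\alpha+\mathcal E_{E_0}(Q)/Z.\tag{8}$$

PROPOSITION 6 (ENTROPY): Let $u_i\ge0$ be vectors with $q_i\triangleq\|u_i\|\le1$ and $A_Eu\ge0$, and let $B\ge1$. Suppose each component of $(\mathcal X,E)$ has a vector $m$ with $\|m\|\le B$ such that $u_i\le m$ on that component. Define

$$H_{ij}=\sum_y\Big(\sqrt{u_i(y)}-\sqrt{u_j(y)}\Big)^2,\qquad\Phi_i=\sum_yu_i(y)\log\frac{e\,m(y)}{u_i(y)}.$$

Then

$$\|u_i-u_j\|^2\le2(q_i+q_j)H_{ij},\qquad0\le\Phi_i\le q_i\log\frac{eB}{q_i},\qquad\sum_{j:ij\in E}W_{ij}H_{ij}\le(A_E\Phi)_i.\tag{9}$$

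Consequently, for every function $\chi\ge0$,

$$\sum_{ij\in E}W_{ij}(\chi_i+\chi_j)H_{ij}\le\langle A_E\chi,\Phi\rangle.\tag{10}$$

If $E=E_0$, then $\mathcal E_{E_0}(u)\le2\eta\log(eB)$. ■

PROOF: The first two parts of Eq. 9 follow from the Cauchy–Schwarz and log-sum inequalities. For the third, fix $y$ and put $\phi(a)=a\log(e\,m(y)/a)$. On $(0,m(y)]$ we have $\phi'\ge0$ and $\phi(a)\ge a\phi'(a)$. Also,

$$\phi(a)-\phi(b)-\phi'(a)(a-b)=b\log(b/a)-b+a\ge(\sqrt a-\sqrt b)^2.$$

If $u_i(y)>0$, coordinate $y$ therefore contributes to $(A_E\Phi)_i$ at least

$$\phi'(u_i(y))\,(A_Eu)_i(y)+\sum_{j:ij\in E}W_{ij}\Big(\sqrt{u_i(y)}-\sqrt{u_j(y)}\Big)^2,$$

and the first term is nonnegative. If $u_i(y)=0$, then $A_Eu\ge0$ forces $u_j(y)=0$ at all neighbors, and the coordinate contributes nothing to either side.

Eq. 10 follows from the symmetry of $A_E$. Taking $\chi=\mathbf1$ gives the last claim. ■

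### 2.4 Geometry of the Gaussian Graph

Assume $d\le1/\alpha$, and let $\Lambda=C(d+\log(1/\alpha))$ for a large constant $C$. Let $r_i$ be the distance from $x_i$ to its nearest neighbor.

Partition space into cubes of diameter $\Lambda^{-1/2}$, and call their nonempty intersections with $\mathcal X$ *cells*. A cell $I$ has $n_I$ points and a chosen representative $z_I\in I$, whose nearest-neighbor distance is $r_I$. Put $\kappa_{IJ}=e^{-|z_I-z_J|^2}$. Two distinct cells are *linked* if

$$|z_I-z_J|^2\le\tfrac12(r_I^2+r_J^2)+2\Lambda.\tag{11}$$

Cells are *near* if they are equal or joined by a chain of at most three links.

PROPOSITION 7 (CELLS):

(a) If $I,J$ are near, then $W_{ij}\asymp\kappa_{IJ}$ for distinct $i\in I$, $j\in J$. If $d=2$, each cell is near $O(\Lambda^2)$ cells.

(b) The cells can be grouped into *blocks* of at most $\alpha^{-O(d)}$ cells, so that the following set $E_0$ omits weight $O(\alpha Z)$: the pairs within one cell or between linked cells of one block. ■

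PROOF: (a) Since $|z_I-z_J|\ge\max(r_I,r_J)$, linked cells satisfy

$$|r_I^2-r_J^2|\le4\Lambda,\qquad|z_I-z_J|^2\le r_I^2+4\Lambda.\tag{12}$$

If two near cells are singletons, then $W_{ij}=\kappa_{IJ}$. Otherwise one of them has $r\le\Lambda^{-1/2}$, and Eq. 12 gives $|z_I-z_J|=O(\sqrt\Lambda)$. Moving within the cells then changes the squared distance by $O(1)$.

Let $d=2$. If $r_I^2\le24\Lambda$, the cells near $I$ lie within distance $O(\sqrt\Lambda)$, so there are $O(\Lambda^2)$ of them. Otherwise their representatives lie within $O(r_I)$ and are $r_I/\sqrt2$-separated, so there are $O(1)$.

(b) Call a pair *long* if $|x_i-x_j|^2>\min(r_i,r_j)^2+\Lambda$. We first bound the weight of the long pairs.

Consider those with $\min(r_i,r_j)>|x_i-x_j|/4$, and charge each to an endpoint $i$ with the smaller $r_i$. The partners of $i$ are $r_i$-separated and lie within $4r_i$, so there are at most $9^d$. Each pair weighs at most $e^{-\Lambda}Z_i$. The total is at most $9^de^{-\Lambda}Z$.

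Group the other long pairs by length in $[s,2s)$, where $s=2^t\sqrt\Lambda$ and $t\ge0$. Each such pair has an endpoint with $r\le s/2$. A maximal $s/4$-separated subset partitions $\mathcal X$ into parts of diameter at most $s/2$, each within distance $2s$ of at most $21^d$ parts.

Call a part *rich* if it contains a point with $r\le s/2$. A rich part with $n$ points has total degree at least $\frac12n^2e^{-s^2/4}$, including when $n=1$. All other parts are singletons. Each pair under consideration thus joins a rich part to a part that is no larger, and these pairs weigh at most $2\cdot21^de^{-3s^2/4}Z$ in total. Summing over $t$, all long pairs weigh at most $\alpha Z$ when $C$ is large.

A pair that is not long lies in one cell or in linked cells. This is immediate for two singletons. Otherwise $\min(r_i,r_j)\le1$, and $|z_I-z_J|\le\sqrt{\Lambda+1}+2\Lambda^{-1/2}\le\sqrt{2\Lambda}$.

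To form the blocks, take $\zeta$ uniform in $[0,1)$ and put $I$ in shell $\lfloor\alpha r_I^2/\Lambda+\zeta\rfloor$. By Eq. 12, a link is separated with probability at most $4\alpha$. Links within shell $t$ have length at most $s_t=\sqrt{3(t+1)\Lambda/\alpha}$. Partition the representatives in that shell by a randomly shifted grid of side $\sqrt d\,s_t/\alpha$. This separates a link with probability at most $\alpha$. Some outcome therefore loses weight $O(\alpha Z)$.

For $t\ge2$, the representatives are $s_t/3$-separated, so a block has $(O(d/\alpha))^d$ cells. For $t\le1$, counting the small cubes gives $(O(d\Lambda\alpha^{-3/2}))^d$. Both are at most $\alpha^{-O(d)}$. ■

PROOF OF PROPOSITION 2: The bound corresponding to $1/\alpha$ in Eq. 4 is trivial.

For $\log K$, let $E_0$ contain all pairs, and split $\Theta$ into its positive and negative parts $\Theta^\pm$. Apply Proposition 6 to $u=Q\Theta^\pm/3$, with $m=\mathbf1$ and $B=K$. This gives $\mathcal E_{E_0}(F)\lesssim\eta\log K$.

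For $d\log(1/\alpha)$ we may assume $d\le1/\alpha$, since otherwise the trivial bound suffices. Take $E_0$ from Proposition 7, and let $\bar Q_J$ be the mean of $Q_j$ over $j\in J$. By Proposition 7(a), $W_{ij}/T_i\lesssim1/n_J$ whenever $ij\in E_0$ and $j\in J$. Hence

$$Q_i-Q_i^\emptyset=\sum_{j:ij\in E_0}\frac{W_{ij}}{T_i}Q_j\ \lesssim\sum_{J\text{ in the block of }i}\bar Q_J.\tag{13}$$

By Eq. 7 and 13, Proposition 6 applies to $Q-Q^\emptyset$ with $B=\alpha^{-O(d)}$. Since $Q^\emptyset=\operatorname{diag}(k_i/T_i)$, we also have $\mathcal E_{E_0}(Q^\emptyset)\le2\sum_ik_i^2/T_i\le2\eta$. Therefore

$$\mathcal E_{E_0}(Q)\lesssim\eta\,d\log(1/\alpha),\tag{14}$$

and Eq. 8 completes the proof. ■

### 2.5 Separators in the Plane

The logarithm in Eq. 14 comes from dominating $Q-Q^\emptyset$ on a whole block at once. In the plane we split $Q$ into $O(\log(1/\alpha))$ pieces. All but the first and a diagonal remainder will satisfy Proposition 6 with $B$ only polylogarithmic in $1/\alpha$.

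For Proposition 3 we may assume that $d=2$ and $\alpha$ is small, so $\Lambda\asymp\log(1/\alpha)$. After an arbitrarily small perturbation and a doubling of $\alpha$, no three points are collinear.

Keep $E_0$ from Proposition 7. Let $\mathcal G$ be the graph of cells and links within blocks, drawn with straight segments between representatives. A spanning subgraph of $\mathcal G$ determines a subset of $E_0$: the pairs along its links and all pairs within cells.

The graph $\mathcal G$ need not be planar, but its crossings are constrained. Suppose links $IJ$ and $UV$ cross at $o$. Name $U,V$ so that the angle $z_Ioz_U$, and hence the opposite angle $z_Joz_V$, is at most $90^\circ$. The law of cosines gives

$$|z_I-z_U|^2+|z_J-z_V|^2\le|z_I-z_J|^2+|z_U-z_V|^2,\quad\text{that is,}\quad\kappa_{IJ}\kappa_{UV}\le\kappa_{IU}\kappa_{JV}.\tag{15}$$

By Eq. 11, at least one of $IU,JV$ is a link. The four cells are therefore mutually near. If they share a block, they are within three links of each other in $\mathcal G$.

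Put $w_{IJ}=n_In_J\kappa_{IJ}$, and give each link of $\mathcal G$ the *cost*

$$\lambda_{UV}=\sum_{I\in\{U,V\}}\ \sum_{J\text{ near }I}\min\Big\{1,\frac{w_{IJ}}{w_{UV}}\Big\}\|\bar Q_I-\bar Q_J\|.\tag{16}$$

Then $\|\bar Q_U-\bar Q_V\|\le\lambda_{UV}\lesssim\Lambda^2$, and

$$\sum_{UV\in\mathcal G}w_{UV}\lambda_{UV}^2\overset{1}{\lesssim}\Lambda^4\sum_{I,J\text{ near}}w_{IJ}\|\bar Q_I-\bar Q_J\|^2\overset{2}{\lesssim}\Lambda^4\sum_{i,j}W_{ij}\|Q_i-Q_j\|^2\overset{3}{\lesssim}\Lambda^5\eta.\tag{17}$$

Step 1 uses Cauchy–Schwarz: Eq. 16 has $O(\Lambda^2)$ terms, and each cell has $O(\Lambda^2)$ links. Step 2 uses convexity and Proposition 7(a). Step 3 is Eq. 14, with the pairs outside $E_0$ contributing $O(\eta)$.

To *cut* a subgraph along a set $\Gamma$ of links means to delete each of its links whose segment meets a segment of $\Gamma$, including at an endpoint.

PROPOSITION 8 (COST OF A CUT): Let $\mathcal C$ be a component of a spanning subgraph of $\mathcal G$. Cut $\mathcal C$ along a set $\Gamma$ of links forming at most six paths in $\mathcal G$, of total cost $L$. Let $E,E'$ be the pair sets before and after the cut. Then there is a vector $m$ with $\|m\|\lesssim1+L$ such that $Q_i^E-Q_i^{E'}\le m$ at every point $i$ of $\mathcal C$. ■

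PROOF: Fix $i$, and put $g_a=(A_{E'}^{-1})_{ia}$. This vanishes outside $\mathcal C$. For distinct cells, let $\beta(I,J)=\sum_{a\in I,\,b\in J}g_aW_{ab}$. We have $\langle g,A_{E'}\mathbf1\rangle=1$ and $(A_{E'}\mathbf1)_a\ge\sum_{b:ab\notin E'}W_{ab}$. Hence

$$\sum_{I\ne J,\ IJ\text{ not a surviving link}}\beta(I,J)\le1.\tag{18}$$

Eq. 7, Proposition 7(a) and $Q^E\le Q$ give

$$Q_i^E-Q_i^{E'}\lesssim\sum_{(I,J)\text{ deleted}}\beta(I,J)\,\bar Q_J,\tag{19}$$

where each deleted link appears in both orientations.

Assign each such $(I,J)$ to an oriented link $(U,V)$ of $\Gamma$ that it meets. If $J$ is an endpoint of a link of $\Gamma$, choose $V=J$. Failing that, if $I$ is such an endpoint, choose $V=I$. Otherwise choose a crossing link, oriented as in Eq. 15.

In the last two cases, $U\ne I$ and $\kappa_{IJ}\kappa_{UV}\le\kappa_{IU}\kappa_{JV}$, with equality when $V=I$. All the cells involved are near, so

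$$\beta(I,J)\lesssim\beta(I,U)\frac{n_J\kappa_{IJ}}{n_U\kappa_{IU}}\le\beta(I,U)\frac{w_{JV}}{w_{UV}}.$$

Moreover, $IU$ is not a surviving link, because $I\in\mathcal C$ and $U$ lies on $\Gamma$. Fix $(U,V)$ and $J\ne V$. By Eq. 18, the sum of $\beta(I,J)$ over the pairs assigned to $(U,V)$ is $\lesssim\min\{1,w_{JV}/w_{UV}\}$.

Insert $\bar Q_J\le\bar Q_V+(\bar Q_J-\bar Q_V)_+$ into Eq. 19 to obtain

$$Q_i^E-Q_i^{E'}\lesssim\max_{V\text{ on }\Gamma}\bar Q_V+\sum_{(U,V)\in\Gamma}\ \sum_{J\text{ near }V}\min\Big\{1,\frac{w_{JV}}{w_{UV}}\Big\}(\bar Q_J-\bar Q_V)_+.$$

The right side does not depend on $i$. Its first term has norm at most $6+L$, by summing increments along the paths. Its second has norm at most $L$, by Eq. 16. ■

PROPOSITION 9 (BALANCED CUT): Fix a rooted spanning tree of a component $\mathcal H$ of $\mathcal G$. An *extended root path* consists of one link and the tree path from one of its ends to the root. Every connected subgraph $\mathcal C\subseteq\mathcal H$ with at least two cells can be cut along three extended root paths so that no remaining component has more than half its cells. ■

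PROOF: Compactify the plane to a sphere, and triangulate it so that the drawing of $\mathcal H$ is a subcomplex of the 1-skeleton. From each vertex $v$ of the triangulation, follow the skeleton until first meeting the drawing. Then follow a link to one of its ends, and the tree to the root. Call this walk $\gamma_v$, and its extended root path $P_v$.

For a triangle $t$, let $Y_t$ be the union of $\partial t$ and the three walks $\gamma_v$ from its corners. A link that meets $Y_t$ meets it at a vertex of the triangulation, and therefore meets one of the three $P_v$.

Suppose that for every $t$, cutting along these three paths leaves a component $\mathcal C_t$ with more than half the cells. Its drawing is connected and disjoint from $Y_t$.

For an edge $e=vv'$ of the triangulation, the mod 2 cycle $\gamma_v+e+\gamma_{v'}$ bounds two complementary sets of triangles. For either triangle $t$ containing $e$, one of these sets contains $\mathcal C_t$ in its interior. It is the same set for both choices of $t$, since two majorities intersect. Let $\chi_e$ be the indicator of the other set.

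Modulo 2, the sum $\sum_{e\subset t}\chi_e$ has boundary $\partial t$, so it is the indicator of $t$ or of its complement. It vanishes on the triangles meeting $\mathcal C_t$, none of which is $t$. Hence it is the indicator of $t$. Summing over all $t$ counts every $\chi_e$ twice and gives $0=1$, a contradiction. ■

### 2.6 Planar Analysis

PROOF OF PROPOSITION 3: By Eq. 8, it suffices to show $\mathcal E_{E_0}(Q)\lesssim\eta\log^2\Lambda$.

*The decomposition.* In each component of $\mathcal G$, choose a root and a shortest-path tree for the costs $\lambda$. Let the *height* $h_i$ be the distance from the root to the cell of $i$. Eq. 17 gives $\mathcal E_{E_0}(h)\lesssim\Lambda^5\eta$.

Divide the heights into bands at the values $a+\Lambda^4\mathbb Z$. Delete the links between different bands, obtaining $E_1$. Put

$$f_i=\min\Big\{1,\ \big(2-\Lambda^{-3}\operatorname{dist}(h_i,\,a+\Lambda^4\mathbb Z)\big)_+\Big\}.$$

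Links cost $O(\Lambda^2)$, so $f=1$ at both ends of every pair in $E_0\setminus E_1$. For a uniform offset $a$, each $f_i$ is nonzero with probability at most $4/\Lambda$. We can thus fix $a$ so that

$$\langle f,Af\rangle=\sum_ik_if_i^2+\mathcal E_{E_0}(f)\le4\eta/\Lambda+\Lambda^{-6}\mathcal E_{E_0}(h)\lesssim\eta/\Lambda.\tag{20}$$

Next, in successive rounds, apply Proposition 9 to every component that still has a link, always using the original trees. Blocks have $\alpha^{-O(1)}$ cells, so we obtain $E_1\supseteq\cdots\supseteq E_N$ with $2\le N=O(\Lambda)$, where $E_N$ contains only pairs within cells. Set $E_{N+1}=\emptyset$, and define

$$u^t=Q^{E_t}-Q^{E_{t+1}},\qquad\psi_i^t=\|Q_i^{E_t}\|,\qquad q^t=\psi^t-\psi^{t+1}.$$

Thus $q_i^t=\|u_i^t\|$, $\psi^0=\mathbf1$ and $A_{E_t}\psi^t=k$.

For $1\le t\le N$, Proposition 6 applies to $u^t$ on $E_t$ with $B=O(\Lambda^4)$. To see this for $t<N$, note that each component lies in one band. By the observation after Eq. 15, a path link that meets the component has both heights within $O(\Lambda^2)$ of that band. Discarding the path links outside this enlarged band does not change the cut. What remains is at most three shortest paths and three single links, of total cost $O(\Lambda^4)$, so Proposition 8 applies. For $t=N$, the argument for Eq. 13 gives $u_i^N\lesssim\bar Q_I$ for $i\in I$.

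*The first piece.* By Eq. 7, $\nu=Aq^0$ is nonnegative and supported where $f=1$. Cauchy–Schwarz gives

$$\|\nu\|^2=\langle Aq^0,f\rangle^2\le\langle Aq^0,q^0\rangle\langle f,Af\rangle\le\|\nu\|\,\langle f,Af\rangle.$$

So $\|\nu\|\lesssim\eta/\Lambda$ by Eq. 20. Since $u^0\le Q-Q^\emptyset$, Eq. 13 lets us apply Proposition 6 to $u^0$ with $\Phi=O(\Lambda)$. Taking $\chi=q^0$ yields

$$\mathcal E_{E_0}(u^0)\le2\langle\nu,\Phi\rangle\lesssim\eta.\tag{21}$$

*The other pieces.* For $e=ij\in E_0$, let $t(e)$ be the last $t$ with $e\in E_t$. Write

$$q_e^t=q_i^t+q_j^t,\qquad\psi_e^t=\psi_i^t+\psi_j^t,\qquad S_e=\sum_{t=1}^{t(e)}\|u_i^t-u_j^t\|.$$

Let $H^t,\Phi^t$ be the quantities of Proposition 6 for $u^t$, and put $\epsilon=N^{-2}$.

The levels with $\psi_e^t>\epsilon$ form an initial segment. On this segment, $\sum_tq_e^t/\psi_e^t\le1+\log(2/\epsilon)$: the last term is at most 1, and every other term is at most $\log(\psi_e^t/\psi_e^{t+1})$. On the remaining levels the sum is at most $N$. Eq. 9 and Cauchy–Schwarz now give

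$$S_e^2\lesssim\log N\sum_{1\le t\le t(e)}\psi_e^tH_e^t\ +\ N\sum_{\substack{1\le t\le t(e)\\\psi_e^t\le\epsilon}}\psi_e^tH_e^t.\tag{22}$$

For the first sum,

$$\sum_{t=1}^N\sum_{e\in E_t}W_e\psi_e^tH_e^t\overset{1}{\le}\sum_{t=1}^N\langle k,\Phi^t\rangle\overset{2}{\le}\eta\,(1+\log(BN)).\tag{23}$$

Step 1 is Eq. 10 with $\chi=\psi^t$. Step 2 uses Eq. 9, concavity and $\sum_tq_i^t\le1$.

For the second sum, put $\theta=\epsilon(1+\log(B/\epsilon))$. If $\psi_e^t\le\epsilon$, then $\Phi^t\le\theta$ at both ends of $e$. The function $A_{E_t}\min(\Phi^t,\theta)$ is nonnegative everywhere, and it is at least $A_{E_t}\Phi^t$ wherever $\Phi^t\le\theta$. Pairing it with $\psi^t$ and using Eq. 9 gives

$$\sum_{e\in E_t:\ \psi_e^t\le\epsilon}W_e\psi_e^tH_e^t\le\langle k,\min(\Phi^t,\theta)\rangle\le\theta\eta.\tag{24}$$

Since $N^2\theta=O(\log\Lambda)$, Eq. 22–24 imply $\sum_eW_eS_e^2\lesssim\eta\log^2\Lambda$. By Eq. 21, the same bound holds for $S'_e=S_e+\|u_i^0-u_j^0\|$.

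*The remainder.* Let $t=t(e)$. From $Q=u^0+\cdots+u^t+Q^{E_{t+1}}$ and $\|Q_i\|=\|Q_j\|=1$, we obtain

$$\|Q_i-Q_j\|\le S'_e+\psi_i^{t+1}+\psi_j^{t+1},\qquad|\psi_i^{t+1}-\psi_j^{t+1}|\le S'_e.$$

Hence $\|Q_i-Q_j\|^2\lesssim(S'_e)^2+\psi_i^{t+1}\psi_j^{t+1}$. Finally, Eq. 7 gives

$$\langle k,q^t\rangle=\langle\psi^t,A_{E_t}q^t\rangle=\big\langle\psi^t,(A_{E_{t+1}}-A_{E_t})\psi^{t+1}\big\rangle\ge2\sum_{ij\in E_t\setminus E_{t+1}}W_{ij}\psi_i^{t+1}\psi_j^{t+1}.$$

The left sides sum to at most $\eta$ over $0\le t\le N$. Thus $\mathcal E_{E_0}(Q)\lesssim\eta\log^2\Lambda$, as required. ■

## 3 Additional Discussion

The closest earlier work is the entropy method for random walks (Erschler & Karlsson, 2010; Benjamini et al., 2015). Benjamini et al. bound the mean squared total variation distance between walks from a point and from a random neighbor by an increment of entropy. In a stationary environment of polynomial growth, this gives $O(1/t)$ at infinitely many times $t$ and $O((\log t)/t)$ at all large times. Our $1/\alpha$ plays the role of $t$.

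Proposition 6 and the $\log K$ term of Proposition 2 are forms of that method, and we claim no novelty for them. The dimension term needs Proposition 7, because a Gaussian graph is complete and its points can have any density. Proposition 1 shows that, at a prescribed $\alpha$, the logarithm cannot be removed in any dimension $d\ge3$, and it determines the joint dependence on $d$ and $K$. Proposition 3 replaces that logarithm by a squared double logarithm in the plane. We know of no earlier form of these two results.

Several ingredients are borrowed. Wiring graphs in three dimensions goes back to Kolmogorov & Barzdin (1967), and the deletion argument for large girth to Erdős (1959). Subdivided expanders serve as extremal graphs of polynomial growth in Krauthgamer & Lee (2007). Eq. 5 expresses the obstruction to Property A on graphs of large girth (Willett, 2011). Gournay (2026) also bounds total variation from below through isoperimetry.

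In the upper bounds, controlling entropy by the mass of a dominating vector follows Shtarkov (1987). Proposition 9 adapts shortest-path separators (Lipton & Tarjan, 1979; Thorup, 2004) to drawings with crossings, and the bands follow Baker (1994).

One gap remains. For $d\le2$ and unrestricted $K$, our bounds on the disagreement differ by a factor of order $\log\log(1/\alpha)$. We do not know whether this factor is necessary.
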